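# A Short Proof of Logarithmic Approximation for Some Ordering Problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** approximation algorithms, linear arrangement, spreading metrics, region growing.

## Abstract

Rao and Richa gave $O(\log n)$-approximation algorithms for minimum linear arrangement, minimum containing interval graph and minimum storage–time product. For the first two problems they obtained $O(\log\log n)$ on graphs with a fixed excluded minor. We derive these bounds from one rounding rule and one telescoping sum. In the storage–time product, we charge each edge for its two end tasks as well as for the tasks between them.

The rule sorts the level cuts of a spreading metric by weight and applies a prefix of the sorted list. Its loss is proportional to the logarithm of the depth of the recursion. The trivial depth bound $n-1$ gives a deterministic $32\ln n$-approximation for all three problems, and the proof cites only the ellipsoid method. With a fixed excluded minor, the Klein–Plotkin–Rao decomposition makes the depth $O(\log n)$, and the same calculation gives $O(\log\log n)$.

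## 1 Introduction

In the minimum linear arrangement problem, the $n$ nodes of an edge-weighted graph must be placed at positions $1,\dots,n$ so that the weighted total length of the edges is as small as possible. The minimum containing interval graph problem is a node-based relative of it. The minimum storage–time product problem is a directed relative, with precedence constraints and execution times.

We give a short proof of the approximation bounds of Rao and Richa [16] for these problems. One deterministic polynomial-time algorithm is within a factor $32\ln n$ of optimal for all three. Edge weights and execution times may be arbitrary nonnegative rationals, and storage is charged from the start of the producing task to the end of the consuming task (see Section 2.2). If the graph has no $K_{r,r}$ minor for a fixed $r$, for instance if it is planar, the same rounding gives $O(\log\log n)$ for the two undirected problems.

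Better ratios are known for general graphs. The contribution here is the proof.

### 1.1 Previous Work

Recursive use of the balanced cuts of Leighton and Rao [12] gave the first $O(\log^2 n)$ bounds [8, 17]. Even, Naor, Rao and Schieber [3], building on Seymour [18], reached $O(\log n\log\log n)$ with spreading metrics.

Rao and Richa [16] removed the last factor, and theirs is the closest earlier argument. They group level cuts into geometric weight classes and cut along the most populous class. An induction bounds the cost by $O(W\log W)$, where $W$ is the volume of the metric. They then round and rescale the weights to turn $\log W$ into $\log n$. Excluded minors need a second algorithm and a second induction, with two types of cut step.

Two other routes are known for linear arrangement. The textbook proof [19, Section 8.7] first embeds the metric into a tree by the theorem of Fakcharoenphol, Rao and Talwar [4]. It relies on symmetric distances and does not handle precedence constraints. Recently, Janfaza and Qaempanah [9] reduced linear arrangement to Min UnCut through an analysis of QuickSort on tournaments, and obtained $O(\sqrt{\log n})$. That route needs a Min UnCut algorithm in addition to the reduction. Even for the ratio $O(\log n)$, this means a full region-growing argument [6].

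Feige and Lee [5] and Charikar, Hajiaghayi, Karloff and Rao [2] had earlier obtained $O(\sqrt{\log n}\log\log n)$ by combining the rounding of [16] with semidefinite programming. Anand [1] obtains $O(\log n)$ for the min–max versions of these problems by greedily carving out balls.

### 1.2 Spreading metrics and lightest-first cutting

Consider linear arrangement. In a spreading metric, every set $U$ of at least two nodes contains two nodes at distance $\Omega(|U|)$. Sort $U$ by distance from one of them. Each gap between consecutive distances defines a cut.

Suppose we cut only at gaps of weight at most $\rho$. Then the severed edges cost at most $2\rho|U|$, however many gaps we use, because an edge that passes over a piece crosses one of its two borders. This observation is from [16]. It means that once we pay for one gap, all lighter gaps are free.

We therefore take the gaps lightest first, and stop when the volume collected pays for the current gap. The region-growing inequality of Garg, Vazirani and Yannakakis [6], with its initial seed of volume, shows that such a stopping point exists. That inequality is normally applied to gaps in order of distance, but it holds in any order.

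The new steps are to apply it in order of weight, and to choose the seed from the depth of the recursion. They replace the weight classes, both inductions and the rescaling of [16]. No tree embedding, randomization or auxiliary cut problem is needed.

### 1.3 Overview

Section 2 defines the problems and puts them in a common form. Section 3 gives the relaxation, which is standard. Section 4 contains the rounding and the $O(\log n)$ bound. Section 5 treats excluded minors.

## 2 The Problems

Throughout, $G=(V,E)$ has $n\ge2$ nodes, and an *ordering* is a bijection $\sigma:V\to\{1,\dots,n\}$. All numerical inputs are nonnegative rationals.

### 2.1 Minimum Linear Arrangement

Given an undirected graph with edge weights $w$, find an ordering that minimizes $\sum_{uv\in E}w(uv)\,|\sigma(u)-\sigma(v)|$.

### 2.2 Minimum Storage–Time Product

Given a directed acyclic graph with edge weights $w$ and execution times $p(v)$, find a topological ordering that minimizes
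$$\sum_{(u,v)\in E}w(u,v)\sum_{z:\ \sigma(u)\le\sigma(z)\le\sigma(v)}p(z).$$

The formula printed in Section 2.2 of the report [16] has strict inequalities, which would omit both end tasks. The spreading metric method of [16] cannot apply to that reading: a directed path would have cost zero but positive volume, so the volume would not be a lower bound. We count the end tasks, and claim nothing for the variant that omits them.

### 2.3 Minimum Containing Interval Graph

Given an undirected graph, find an interval graph on $V$ that contains it and has the fewest edges.

Let $N[v]$ consist of $v$ and its neighbors, and put $l(v)=\min_{u\in N[v]}\sigma(u)$. The problem is equivalent to minimizing $\sum_v(\sigma(v)-l(v))$ over orderings [15, 17]. Indeed, the intervals $[l(v),\sigma(v)]$ define a supergraph of $G$ with exactly that many edges. Conversely, order the nodes of any interval supergraph by right endpoint. Then each $v$ is adjacent in that supergraph to every $z$ with $l(v)\le\sigma(z)<\sigma(v)$.

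### 2.4 A Common Form

An instance consists of node sizes $p(v)$, an acyclic precedence relation $\prec$, and a list of *requests*. A request is a set $e\subseteq V$ with a *head* $h(e)\in e$ and a weight $w(e)$.

Given an ordering that respects $\prec$, lay the nodes end to end as segments of lengths $p(v)$, and let $m(v)$ be the midpoint of the segment of $v$. The *stretch* of $e$ is
$$m(h(e))-\min_{u\in e}m(u).$$
The *cost* of a request is its weight times its stretch. We wish to minimize the total cost.

* **Linear arrangement.** Take $p\equiv1$. Each edge $uv$ gives two requests $\{u,v\}$ of weight $w(uv)$, one with each head.
* **Containing interval graph.** Take $p\equiv1$. Each node $v$ gives the request $N[v]$, with head $v$ and weight $1$.
* **Storage–time product.** Each edge $(u,v)$ gives the constraint $u\prec v$ and the request $\{u,v\}$, with head $v$ and weight $w(u,v)$.

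In the first two cases the total cost equals the objective. In the third, the objective exceeds it by the constant $\sum w(u,v)(p(u)+p(v))/2\ge0$, so approximation ratios carry over.

## 3 Spreading Metric

We use a directed form of the relaxation of [3], with constraints in the style of Queyranne [13]. The variables are lengths $\ell(e)$ and distances $d(u,v)\ge0$, with $d(u,u)=0$. Write
$$\delta(u,v)=d(u,v)+d(v,u),\qquad p(U)=\sum_{u\in U}p(u).$$
The *volume* of a set $R$ of requests is $\operatorname{vol}(R)=\sum_{e\in R}w(e)\ell(e)$. Let $W$ be the minimum volume of the set of all requests, subject to

$$d(u,z)\le d(u,v)+d(v,z)\qquad(u,v,z\in V),\tag{1}$$
$$d(u,h(e))\le\ell(e)\quad(u\in e),\qquad\quad d(v,u)=0\quad(u\prec v),\tag{2}$$
$$\sum_{u\in U}p(u)\,\delta(u,v)\ge\frac{p(U)^2-p(v)^2}{4}\qquad(v\in U\subseteq V).\tag{3}$$

For linear arrangement, $\delta$ is the usual spreading metric. Call a nonempty set $U$ *trivial* if $|U|=1$ or $p(U)=0$.

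**Lemma 3.1.**

(a) *$W$ is at most the cost of any ordering that respects $\prec$.*

(b) *In any feasible solution, every nontrivial $U$ contains nodes $a,b$ with $\delta(a,b)\ge p(U)/4$ and $d(a,b)\ge p(U)/8$.*

(c) *An optimal solution can be found in polynomial time.*

**Proof.** (a) Let $d(u,v)=\max\{0,m(v)-m(u)\}$, and let $\ell(e)$ be the stretch of $e$. Then (1) and (2) hold. The integral of $|t-m(v)|$ over the segments of $U$ equals the left side of (3) plus $p(v)^2/4$. Over any set of measure $p(U)$, this integral is at least $p(U)^2/4$. This gives (3).

(b) Take $v\in U$ with $p(v)<p(U)$, and divide (3) by $p(U)-p(v)$. Some $u\in U$ then has $\delta(u,v)\ge p(U)/4$. One of $d(u,v)$ and $d(v,u)$ is at least half of this.

(c) By the ellipsoid method [7], it suffices to separate (3) for each $v$. Since $x^2/4=\max_{t\ge0}(tx-t^2)$ for $x\ge0$, a most violated set maximizes $\sum_{u\in U}p(u)(t-\delta(u,v))$ for some $t\ge0$. The ball $\{u:\delta(u,v)\le t\}$ also maximizes this sum. So we need only test the at most $n$ balls around $v$. ∎

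## 4 The Algorithm

Fix a feasible solution $(d,\ell)$ and an integer $q\ge1$.

A recursive call receives a set $U$ of nodes, which will occupy consecutive positions, and a set $R$ of requests. *Each request in $R$ has its head in $U$ and has no node placed before $U$.* The first call receives all nodes and all requests.

If $U$ is trivial, list it in any order that respects $\prec$. The requests in $R$ then have stretch zero. Otherwise, *split* $U$ as follows.

1. Choose nonempty $A,B\subseteq U$ and $L>0$ with $d(a,b)\ge L$ for all $a\in A$ and $b\in B$. For $u\in U$, put $f(u)=\min\{L,\ \min_{a\in A}d(a,u)\}$.

2. The values of $f$ divide $[0,L]$ into open intervals, called *gaps*. A request $e\in R$ *crosses* the gaps between $\min_{u\in e\cap U}f(u)$ and $f(h(e))$. The *weight* of a gap is the total weight of the requests that cross it. Number the gaps so that their weights are $\rho_1\le\dots\le\rho_k$, and let $g_i$ be the width of gap $i$.

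3. Put $S_0=\operatorname{vol}(R)/q$ and $S_i=S_{i-1}+g_i\rho_i$. **Choose $j\ge1$ to minimize $\rho_j/S_j$, and cut at gaps $1,\dots,j$.** (If $\operatorname{vol}(R)=0$, take $j=1$.)

4. Arrange the resulting pieces of $U$ by increasing $f$. Let $C$ be the set of requests that cross a cut gap. Pass every other request of $R$ to the piece containing its head, and recurse on the pieces.

By (1), we have $f(v)\le f(u)+d(u,v)$. With (2), this shows that $u\prec v$ implies $f(u)\le f(v)$, so precedence is respected. It also shows that the gaps crossed by $e$ have total width at most $\ell(e)$. Hence
$$\sum_{i\le j}g_i\rho_i\le\operatorname{vol}(C),\qquad\sum_{i\le k}g_i\rho_i\le\operatorname{vol}(R).\tag{4}$$

A request outside $C$ has no node in a piece earlier than that of its head, so the recursive calls satisfy the condition in italics. Finally, $f=0$ on $A$ and $f=L$ on $B$. Thus there are at least two pieces, with $A$ in the first and $B$ in the last.

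**Lemma 4.1.** *In the final ordering, the requests in $C$ cost at most*
$$\frac{2p(U)}{L}\,\ln(q+1)\left(\frac{\operatorname{vol}(R)}{q}+\operatorname{vol}(C)\right).$$

**Proof.** A request in $C$ spans at least two pieces, from the first piece that it meets to the piece of its head. Its stretch is at most the total size of these pieces, and it crosses a cut gap bordering each of them. A piece is bordered by at most two cut gaps, each of weight at most $\rho_j$. So $C$ costs at most $2\rho_j\,p(U)$.

If $\operatorname{vol}(R)=0$, then $\rho_j=0$ by (4), and we are done. Otherwise, the choice of $j$ and the inequality $1-1/x\le\ln x$ give
$$L\,\frac{\rho_j}{S_j}\ \le\ \sum_{i=1}^k\frac{g_i\rho_i}{S_i}\ =\ \sum_{i=1}^k\Bigl(1-\frac{S_{i-1}}{S_i}\Bigr)\ \le\ \ln\frac{S_k}{S_0}.$$
By (4), $S_k/S_0\le q+1$ and $S_j\le\operatorname{vol}(R)/q+\operatorname{vol}(C)$. Substitute the resulting bound on $\rho_j$ into $2\rho_j\,p(U)$. ∎

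**Lemma 4.2.** *Suppose that $L\ge p(U)/\alpha$ in every split, and that no node takes part in more than $q$ splits. Then the ordering costs at most $4\alpha\ln(q+1)$ times the total volume.*

**Proof.** Sum Lemma 4.1 over all splits. Each request belongs to $R$ in at most $q$ splits, and to $C$ in at most one. A request that never belongs to $C$ has stretch zero. ∎

**Theorem 4.3.** *An ordering that respects $\prec$ and costs at most $32W\ln n$ can be found in deterministic polynomial time. Hence each of the three problems, as defined in Section 2, has a $32\ln n$-approximation algorithm.*

**Proof.** Take an optimal $(d,\ell)$. In Step 1, use $A=\{a\}$, $B=\{b\}$ and $L=p(U)/8$ from Lemma 3.1(b). There are at most $n-1$ splits in all, so Lemma 4.2 applies with $\alpha=8$ and $q=n-1$. Each split needs only sorting and rational arithmetic. The ratio follows from Lemma 3.1(a) and Section 2.4. ∎

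## 5 Graphs with Excluded Minors

Now let $G$ be an instance of linear arrangement or containing interval graph with no $K_{r,r}$ minor, where $r$ is fixed. Planar graphs have this property with $r=3$. Put $\kappa=3^r$.

Like [16], we use the decomposition of Klein, Plotkin and Rao [10]. The following form is contained in [11, Lemma 3.2].

**Theorem 5.1 ([10, 11]).** *There is a constant $T\ge1$, depending only on $r$, with the following property. Let $\delta$ be the shortest-path metric of a connected graph with positive edge lengths and no $K_{r,r}$ minor, and let $\Delta>0$. Then there are $\kappa$ partitions of the nodes into clusters of $\delta$-diameter less than $\Delta$, such that every node $u$ is padded in at least one of them. Here* padded *means that the cluster of $u$ contains every $v$ with $\delta(u,v)<\Delta/T$.*

The partitions are built by $r$ rounds of slicing by distance from a root, with three offsets per round. For fixed $r$ this takes polynomial time.

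### 5.1 The Algorithm

We run the algorithm of Section 4 with large sets $A$ and $B$, which makes the recursion shallow. The role of two large, distant sets in the $\log\log n$ bound is known from [5, 2]. Obtaining such sets from padded partitions is also standard; see [14].

We may assume that $G$ is connected. Otherwise, restrict the solution of the relaxation to each component and concatenate the resulting orderings.

Starting from an optimal solution, we first make $\delta$ a shortest-path metric of $G$. For adjacent $u$ and $v$, give the arc $u\to v$ a length as follows.

* For containing interval graph, put $x(v)=\ell(N[v])$ and use the length $x(v)$.
* For linear arrangement, put $x\equiv0$. Replace the lengths of the two requests of each edge by their sum, and use this sum for both arcs.

Replace $d$ by the shortest-path distance for these arc lengths. By (1) and (2), no distance decreases. So the new solution is feasible, and its volume is at most $2W$.

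The length of any path from $u$ to $v$ exceeds the length of its reversal by exactly $x(v)-x(u)$. The same path is therefore shortest in both directions. It follows that $\delta$ is the shortest-path metric of $G$ when each edge has the sum of its two arc lengths. These sums are positive by Lemma 3.1(b). It also follows that
$$d(u,v)\ge\delta(u,v)/2\qquad\text{whenever }x(u)\le x(v).\tag{5}$$

**Lemma 5.2.** *In any set $U$ of at least two nodes, we can find in polynomial time subsets $A$ and $B$, each of size at least $|U|/(8\kappa)$, with $d(a,b)\ge|U|/(16\kappa T)$ for all $a\in A$ and $b\in B$.*

**Proof.** If $|U|\le8\kappa$, use the two nodes from Lemma 3.1(b). Otherwise, apply Theorem 5.1 with $\Delta=|U|/(8\kappa)$. By Lemma 3.1(b), every cluster has at most $4\Delta=|U|/(2\kappa)$ nodes.

One of the partitions pads a set $U'\subseteq U$ of at least $|U|/\kappa$ nodes. Each of its clusters holds at most half of $U'$. Collect these clusters until they first cover at least a quarter of $U'$; they then cover at most three quarters. This divides $U'$ into two sets $A'$ and $B'$, each of size at least $|U|/(4\kappa)$, at $\delta$-distance at least $\Delta/T$.

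Name the sets so that the median of $x$ on $A'$ is at most its median on $B'$. Let $A$ consist of the nodes of $A'$ at or below its median, and $B$ of the nodes of $B'$ at or above its median. Each keeps at least half of its set, and (5) gives $d(a,b)\ge\Delta/(2T)$. ∎

**Theorem 5.3.** *Fix $r$. For minimum linear arrangement and minimum containing interval graph on graphs with no $K_{r,r}$ minor, an ordering of cost $O(W\log\log n)$ can be found in deterministic polynomial time.*

**Proof.** Use Lemma 5.2 in Step 1, with $L=|U|/(16\kappa T)$. Every piece misses all of $A$ or all of $B$, so it has at most $(1-1/(8\kappa))|U|$ nodes. Hence no node takes part in more than $q=8\kappa\lceil\log_2 n\rceil$ splits. Apply Lemma 4.2 with this $q$ and $\alpha=16\kappa T$. ∎

## 6 Conclusion

Both bounds are instances of Lemma 4.2: cutting the lightest gaps first loses only the logarithm of the depth of the recursion. That depth is less than $n$ in general, and $O(\log n)$ with a fixed excluded minor.

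The argument depends on the fact that many gaps together cost little more than the heaviest of them. This fails for problems such as feedback arc set, where every removed edge is paid for in full, so the proof gives nothing new there.

## References

[1] A. Anand. Greedy region growing: improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237, 2026.

[2] M. Charikar, M. T. Hajiaghayi, H. Karloff, and S. Rao. $\ell_2^2$ spreading metrics for vertex ordering problems. *Algorithmica*, 56:577–604, 2010.

[3] G. Even, J. Naor, S. Rao, and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *J. ACM*, 47:585–616, 2000.

[4] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69:485–497, 2004.

[5] U. Feige and J. R. Lee. An improved approximation ratio for the minimum linear arrangement problem. *Inform. Process. Lett.*, 101:26–29, 2007.

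[6] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25:235–251, 1996.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] M. Hansen. Approximation algorithms for geometric embeddings in the plane with applications to parallel processing problems. In *FOCS*, pages 604–609, 1989.

[9] A. Janfaza and M. Qaempanah. Approximating static and offline dynamic minimum linear arrangement. arXiv:2612.36378, 2026.

[10] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *STOC*, pages 682–690, 1993.

[11] R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor. Measured descent: a new embedding method for finite metrics. *Geom. Funct. Anal.*, 15:839–858, 2005. Numbering as in arXiv:cs/0412008.

[12] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46:787–832, 1999.

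[13] M. Queyranne. Structure of a simple scheduling polyhedron. *Math. Programming*, 58:263–285, 1993.

[14] Y. Rabinovich. On average distortion of embedding metrics into the line. *Discrete Comput. Geom.*, 39:720–733, 2008.

[15] G. Ramalingam and C. Pandu Rangan. A unified approach to domination problems on interval graphs. *Inform. Process. Lett.*, 27:271–274, 1988.

[16] S. Rao and A. W. Richa. New approximation techniques for some ordering problems. Technical Report CMU-CS-97-177, Carnegie Mellon University, 1997. Also in *SODA*, 1998.

[17] R. Ravi, A. Agrawal, and P. Klein. Ordering problems approximated: single-processor scheduling and interval graph completion. In *ICALP*, pages 751–762, 1991.

[18] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15:281–288, 1995.

[19] D. P. Williamson and D. B. Shmoys. *The Design of Approximation Algorithms*. Cambridge University Press, 2011.
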